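# NEST: Optimal Consistency and Robustness for Carbon-Aware Resource Scaling with Uncertain Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

In online carbon-aware resource scaling with unknown job lengths (OCSU), a scheduler runs a job at marginal emission rates that vary in $[L,U]$. It pays for changing its allocation, and it learns the job's length only when the job ends. Bostandoost et al. introduced the problem and gave LACS, a learning-augmented algorithm whose robustness bound is linear in $U/L$ when its consistency is near optimal.

We characterize exactly which guarantees deterministic algorithms can achieve for OCSU, and give an algorithm, NEST, that achieves all of them. This yields the optimal competitive ratio and the optimal consistency–robustness trade-off for every prediction, with convex costs, rate constraints and switching costs. In particular, if $\alpha$ is the optimal ratio for a known length, then consistency $\eta$ and robustness $r\ge\eta$ are achievable whenever $\eta^{-2}+r^{-2}\le\alpha^{-2}$. Without switching costs, this lowers the robustness at consistency $(1+\epsilon)\alpha$ from $\Theta(U/L)$ to $O(\sqrt{U/(\epsilon L)})$. We also show that a randomized algorithm attains $\alpha$ with no information about the length.

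## 1 Introduction

The carbon intensity of electricity changes over the day. A batch job with a loose deadline can therefore reduce its emissions by scaling up when the grid is clean and scaling down when it is not [10]. Lechowicz et al. [12] model this as online conversion with switching costs and identify the optimal competitive ratio $\alpha$. Their model gives the scheduler the job's length, which is hard to predict in real clusters [11].

Bostandoost et al. [5] remove this assumption. Their algorithm LACS averages three threshold algorithms, tuned to the shortest, the longest and the predicted length. Their main theorem bounds its consistency and robustness. It does not say whether the trade-off is optimal, or how much it costs not to know the length. We answer both questions.

**Contributions.**

1. *An exact characterization.* For any target ratio $\rho(c)$, given as a function of the true length $c$, we give a necessary and sufficient condition for a deterministic algorithm to achieve it (Theorem 4.1). This gives the optimal competitive ratio (Corollary 4.2) and the optimal consistency–robustness trade-off for every prediction (Theorem 4.3).

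2. *A trade-off independent of the range of lengths.* Every pair $\eta\le r$ with $\eta^{-2}+r^{-2}\le\alpha^{-2}$ is achievable, and this condition is asymptotically tight (Theorem 4.4). An unknown length thus costs a deterministic algorithm at most a factor $\sqrt2$.

3. *Randomization in place of predictions.* A random threshold is $\alpha$-competitive for all lengths at once, which is optimal (Theorem 4.5).

4. *Convex costs and rate constraints.* The threshold rule used in [5, 12] is not $\alpha$-competitive when cheap capacity is limited (Proposition 3.1). NEST uses a different rule, and our proofs do not rely on the earlier analyses.

## 2 Problem Statement

A job has an unknown length $c$. At each step $t=1,\dots,T$, a cost function $g_t$ and a rate constraint $d_t$ are revealed, and the algorithm requests an amount of work $x_t\in[0,d_t]$. Execution stops when the job is complete, so the work actually done is
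$$y_t=\min\Big\{x_t,\;c-\sum_{\tau<t}y_\tau\Big\}.$$
The algorithm learns $c$ only at completion. Work left after step $T$ is done by *compulsory execution*. With $y_0=y_{T+1}=0$, the total emissions are
$$\sum_{t=1}^T g_t(y_t)+\beta\sum_{t=1}^{T+1}|y_t-y_{t-1}|+U\Big(c-\sum_{t=1}^T y_t\Big).\tag{1}$$
The offline optimum OPT minimizes (1) over $y_t\in[0,d_t]$ with $\sum_t y_t\le c$. The switching term equals $2\beta\sum_t(y_t-y_{t-1})^+$, so it is at most $2\beta\sum_t y_t$.

**Assumptions.** We follow [5].

- *Assumption 1.* The length lies in a known interval $[c_{\min},c_{\max}]$ with $c_{\min}>0$. We write $K=c_{\max}/c_{\min}$.
- *Assumption 2.* Each $g_t$ is convex with $g_t(0)=0$. Its derivative $g_t'$, which we call the *price*, lies in a known interval $[L,U]$ with $L>0$.
- *Assumption 3.* The coefficient $\beta$ is known, and $0\le\beta<(U-L)/2$. We write $D=U-2\beta$, so $L<D\le U$.
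- *Assumption 4.* Compulsory work costs $U$ per unit, and $T$ counts the steps before compulsory execution starts.

Assumption 4 makes explicit the accounting in the proofs of [5]. Those proofs charge $U$ per compulsory unit and compare against prices seen before compulsory execution. Some such convention is necessary. Otherwise an adversary could hold the price at $U$ until the deadline forces a short job to finish, and then drop it to $L$.

Our algorithms do not use $T$, and our lower bounds hold even if $T$ is known.

**Competitive analysis.** A *profile* is a function $\rho:[c_{\min},c_{\max}]\to[1,U/L]$. An algorithm *achieves* $\rho$ if $\mathrm{ALG}\le\rho(c)\,\mathrm{OPT}$ for every horizon, every input and every length $c$. It is *$r$-competitive* if it achieves the constant profile $r$. Values above $U/L$ are of no interest, because doing nothing is $(U/L)$-competitive. For randomized algorithms we use the expected cost on inputs fixed in advance.

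**Learning-augmented competitive algorithms.** Given a prediction $\hat c\in[c_{\min},c_{\max}]$, an algorithm is *$\eta$-consistent* if its ratio is at most $\eta$ when $c=\hat c$. It is *$r$-robust* if its ratio is at most $r$ for every $c$ [14, 15]. For $\eta\le r$, the two requirements together form the profile with $\rho(\hat c)=\eta$ and $\rho(c)=r$ elsewhere.

## 3 Algorithm Descriptions

### 3.1 Algorithmic Background

The ratio of [12] for a known length is $\alpha=1/a$, where $a>0$ solves
$$(D-Ua)e^{a}=D-L,\qquad\text{equivalently}\qquad L=2\beta(e^a-1)+U\int_0^a ve^v\,dv.\tag{2}$$
These two forms give
$$L<U/\alpha<D\qquad\text{and}\qquad 2\beta a+Ua^2/2\le L.\tag{3}$$
For $\beta=0$ and $U/L\to\infty$, we have $\alpha\sim\sqrt{U/(2L)}$.

The RORO algorithm of [12] keeps a threshold that decreases with its progress $w$. For $\beta=0$ and $c=1$, the threshold is $\phi(u)=U-(U-U/\alpha)e^{u/\alpha}$. At each step RORO chooses $x$ to minimize $g_t(x)-\int_w^{w+x}\phi$.

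LACS averages three copies of RORO. Its main theorem [5, Theorem 4.3] states, for $\lambda\in[0,1]$,
$$\text{consistency }\ \lambda\alpha+(1-\lambda)\bar\alpha,\qquad \text{robustness }\ \lambda\max\Big\{\alpha_1,\ \frac{\alpha}{K}+\Big(1-\frac1K\Big)\frac UL\Big\}+(1-\lambda)\bar\alpha.\tag{4}$$
Here $\bar\alpha$ is any value between $\alpha_1=\frac{U}{\alpha L}+\frac{2\beta}{L}$ and $\alpha_2$, where $\alpha_2$ solves $\alpha_2\ln\frac{D-L}{D-U/\alpha_2}=\frac1K$.

RORO lowers its threshold after all work, including very cheap work. This is costly when cheap capacity is limited.

**Proposition 3.1.** *Let $\beta=0$ and $\alpha L<U-L$, and let the length be known. There is a two-step input on which the ratio of RORO is at least*
$$\tfrac12\Big(1+\sqrt{\alpha(U/L-1)}\Big)=\Theta\big((U/L)^{3/4}\big).$$
*The input can use either linear costs with a rate constraint, or convex costs with none.*

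With $\lambda=1$ and an exact prediction, LACS is RORO. So the consistency bound in (4) does not hold on all the inputs that the model allows. We nevertheless compare our results with (4) as stated.

### 3.2 NEST: Nested Limits for Carbon-Aware Resource Scaling

**The allocation rule.** Let
$$n_t(p)=\big|\{\xi\in[0,d_t]:g_t'(\xi)<p\}\big|,\qquad N_t(p)=\sum_{\tau\le t}n_\tau(p),$$
where $|\cdot|$ is Lebesgue measure. Thus $N_t(p)$ is the capacity offered so far at prices below $p$. A *threshold function* is a continuous nonincreasing map $\phi:[0,c_{\max}]\to[L,D]$ with $\phi(c_{\max})=L$.

NEST reads $\phi$ as a family of limits: for every $u$, at most $u$ units may run at prices $\phi(u)$ or higher. Cheap work does not count against the limits for higher prices. This is a continuous, cost-minimizing analogue of nested booking limits in revenue management [2].

> **Algorithm 1 (NEST).** Input: a threshold function $\phi$. Set $w_0=0$. At each step $t$ until the job ends, compute
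> $$w_t=\min_{0\le u\le c_{\max}}\big\{u+N_t(\phi(u))\big\}\tag{5}$$
> and request $x_t=w_t-w_{t-1}$.

The function $N_t$ is nondecreasing and left-continuous, hence lower semicontinuous. So the minimum in (5) is attained.

**The threshold function.** Running a unit at price $p$, instead of in compulsory execution, saves at least $D-p$. If price $p$ has been plentiful and the length is $c$, then ratio $\rho(c)$ requires total savings of $c(U-\rho(c)p)$. This motivates the following definition.

**Definition 3.2.** For a profile $\rho$ and $\sigma,s\ge0$, let
$$\Psi(\sigma)=\max\Big\{L,\ \sup_{c}\frac{U-\sigma/c}{\rho(c)}\Big\},\qquad F(s)=\int_0^s\frac{d\sigma}{(D-\Psi(\sigma))^+},\tag{6}$$
where $1/0=\infty$. When $\Psi(0)<D$, set $\phi_\rho=\Psi\circ F^{-1}$.

Informally, an algorithm that has saved only $\sigma$ cannot refuse prices below $\Psi(\sigma)$. Then $F(s)$ is the work it needs in order to save $s$.

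For a consistency–robustness profile, $\phi_\rho$ consists of at most two exponential pieces, cut off at $L$. The first is governed by $(\hat c,\eta)$ and the second by $(c_{\max},r)$.

**A randomized algorithm.** The second algorithm draws a single threshold, as in randomized online search [8]. It uses none of $\hat c$, $c_{\min}$ and $c_{\max}$.

> **Algorithm 2 (random threshold).** Input: $\eta\le r$, each capped at $U/L$. Draw $\theta$ with density $\eta/(D-p)$ on $(U/r,\,U/\eta]$, and put the remaining probability on $U/r$. At each step until the job ends, request $x_t=n_t(\theta)$.

## 4 Theoretical Results

This section states and discusses the results. The proofs are in Appendix A.

**Achievable profiles.**

**Theorem 4.1.** *A deterministic algorithm can achieve the profile $\rho$ if and only if*
$$F\big(c\,(U-\rho(c)L)\big)\le c\qquad\text{for every }c\in[c_{\min},c_{\max}].\tag{7}$$
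*If (7) holds, NEST with threshold $\phi_\rho$ achieves $\rho$. Condition (7) is necessary even for linear costs with any fixed positive rate constraint.*

NEST therefore matches every valid deterministic guarantee for OCSU, including guarantees that depend on the prediction error. The theorem also shows that convex costs and rate constraints do not make the problem harder.

**Competitive analysis without predictions.**

**Corollary 4.2.** *The optimal deterministic competitive ratio $r^*$ is the least $r\in(U/D,\,U/L]$ with*
$$U-rL\le K(rD-U)\big(e^{1/(rK)}-1\big).\tag{8}$$
*It satisfies $\alpha\le r^*<\big(\beta+\sqrt{\beta^2+UL}\big)/L<\alpha_1$.*

**Consistency and robustness.** Fix $\hat c$ and $U/D<\eta\le r\le U/L$. Smaller values of $\eta$ lie below $\alpha$ and cannot be achieved. Define
$$\ell_{c,\rho}(s)=\rho c\,\ln\Big(1+\frac{s}{c(\rho D-U)}\Big),\qquad s_0=\frac{U(r-\eta)}{r/\hat c-\eta/c_{\max}},$$
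with $s_0=0$ if $r=\eta$, and
$$\hat F(s)=\begin{cases}\ell_{\hat c,\eta}(s),&s\le s_0,\\ \ell_{\hat c,\eta}(s_0)+\ell_{c_{\max},r}(s)-\ell_{c_{\max},r}(s_0),&s>s_0.\end{cases}$$

**Theorem 4.3.** *For the prediction $\hat c$, an $\eta$-consistent and $r$-robust deterministic algorithm exists if and only if*
$$\hat F\big(\hat c(U-\eta L)\big)\le\hat c\qquad\text{and}\qquad \hat F\big(c_{\min}(U-rL)\big)\le c_{\min}.\tag{9}$$
*In that case NEST is such an algorithm.*

The next theorem extracts a simple guarantee from this frontier.

**Theorem 4.4.** *Suppose that $\eta\le r$ and*
$$\frac1{\eta^2}+\frac1{r^2}\le\frac1{\alpha^2}.\tag{10}$$
*Then, for every $\beta$, every range of lengths and every prediction, NEST with a suitable threshold is $\eta$-consistent and $r$-robust.*

*Conversely, let $\beta=0$, and fix $1\le\kappa_1\le\kappa_2$ with $\kappa_1^{-2}+\kappa_2^{-2}>1$. If $U/L$ is large enough, and $c_{\max}/\hat c$ is then large enough, no deterministic algorithm is both $\kappa_1\alpha$-consistent and $\kappa_2\alpha$-robust.*

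Taking $\eta=r$ gives $r^*\le\sqrt2\,\alpha$. For $0<\epsilon\le0.4$, the theorem gives
$$\text{consistency }(1+\epsilon)\alpha\qquad\text{and}\qquad\text{robustness }\alpha/\sqrt\epsilon .$$

To compare with (4), let $\beta=0$, fix $K>1$ and $\epsilon$, and let $U/L\to\infty$. Then $\alpha_1\sim2\alpha$ and $\alpha_2\sim(1-1/K)U/L$. Consistency $(1+\epsilon)\alpha$ in (4) therefore needs $\lambda\ge1-\epsilon-o(1)$, and the robustness in (4) is $\Theta(U/L)$. Ours is $O(\sqrt{U/L})$. When $\beta$ is a fixed fraction of $U$, the ratio $\alpha$ is itself linear in $U/L$, so only constant factors can be gained.

Some slack in consistency is needed. At $\eta=\alpha$, every deterministic algorithm has robustness at least $\kappa\alpha+(1-\kappa)U/L$, where $\kappa=\hat c/c_{\max}$ (Appendix A.4). Randomization removes this obstacle.

**Randomized algorithms.**

**Theorem 4.5.** *Let $\eta\le r\le\infty$ satisfy (10). For every input and every length $c>0$, Algorithm 2 satisfies*
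$$\mathbb E[\mathrm{ALG}]\le\eta\,\mathrm{OPT},\qquad\text{and}\qquad \mathrm{ALG}\le r\,\mathrm{OPT}\ \text{ for every draw of }\theta .$$
*In particular, $(\eta,r)=(\alpha,\infty)$ gives an $\alpha$-competitive algorithm. No randomized algorithm has a ratio below $\alpha$, even if it knows $c$.*

In expectation, then, the optimal consistency and the optimal robustness both equal $\alpha$, and length predictions cannot improve the worst case.

## 5 Numerical Results

The table evaluates the bounds at $U/L=100$, $\beta=0$ and $K=4$, where $\alpha\approx7.40$. The LACS row uses the most favorable parameters in (4). Both rows apply to every prediction.

| Consistency | 7.5 | 8 | 9 |
|---|---|---|---|
| Robustness stated for LACS | 75.8 | 70.6 | 60.3 |
| Robustness of NEST by Theorem 4.4 | 45.2 | 19.5 | 13.0 |

Theorem 4.3 gives more for a specific prediction. For $\hat c=c_{\min}$ and consistency $8$, the optimal robustness is about $13.2$. Without predictions, $r^*\approx9.42$, compared with $\alpha_1\approx13.5$ and $\alpha_2\approx75.3$. These numbers evaluate worst-case formulas, and we report no trace-driven experiments.

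## 6 Related Work

The closest works are [5], which defines OCSU, and [12], which identifies $\alpha$. Both build on one-way trading [8]. From that line of work we take the threat-based reasoning behind Definition 3.2 and the use of falling prices in lower bounds. Our lower bound places the cheap steps at random, which forces every algorithm to pay for switching.

Later work on online conversion treats demands whose sizes are revealed on arrival [13], uncertain horizons [17] and peak charges [4]. In none of these is the demand hidden until completion. Hidden sizes do appear, with other objectives, in knapsack with unknown capacity [7] and in non-clairvoyant scheduling [3].

Sun et al. [16] give Pareto-optimal conversion algorithms for price predictions. Angelopoulos et al. [1] introduce performance profiles and decide their feasibility for one-way trading. We borrow that notion, with profiles indexed by the job length instead of the best price.

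Nested booking limits were analyzed competitively by Ball and Queyranne [2]. Random thresholds appear in online search [8] and in pricing [9], and Christianson et al. [6] study their tail risk.

## 7 Conclusion

We determined which guarantees deterministic algorithms can achieve for OCSU, and the optimal ratio for randomized algorithms. An unknown job length costs at most a factor $\sqrt2$ in the first case and nothing in the second.

Our lower bounds use long horizons, so better ratios may be possible for a short known horizon. NEST also budgets for the worst-case switching cost on every unit and does not try to smooth its allocations. Its performance on real carbon traces remains to be measured.

## References

[1] S. Angelopoulos, C. Dürr, A. Elenter, Y. Lefki. Overcoming brittleness in Pareto-optimal learning-augmented algorithms. arXiv:2408.04122, 2024.

[2] M. O. Ball, M. Queyranne. Toward robust revenue management: Competitive analysis of online booking. *Operations Research* 57(4), 2009.

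[3] Z. Benomar, V. Perchet. Pareto-optimal non-clairvoyant scheduling with predictions. arXiv:2610.32503, 2026.

[4] J. Bibbens, A. Lechowicz, N. Christianson, B. Sun, M. Hajiesmaili. Peak-aware one-way trading: Competitive and learning-augmented algorithms for energy procurement. arXiv:2610.31447, 2026.

[5] R. Bostandoost, A. Lechowicz, W. A. Hanafy, N. Bashir, P. Shenoy, M. Hajiesmaili. LACS: Learning-augmented algorithms for carbon-aware resource scaling with uncertain demand. *ACM e-Energy*, 2024. arXiv:2404.15211.

[6] N. Christianson, B. Sun, S. Low, A. Wierman. Risk-sensitive online algorithms. arXiv:2405.09859, 2024.

[7] Y. Disser, M. Klimm, N. Megow, S. Stiller. Packing a knapsack of unknown capacity. arXiv:1307.2806, 2013.

[8] R. El-Yaniv, A. Fiat, R. M. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica* 30(1), 2001.

[9] S. Eren, C. Maglaras. Monopoly pricing with limited demand information. *Journal of Revenue and Pricing Management* 9, 2010.

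[10] W. A. Hanafy, Q. Liang, N. Bashir, D. Irwin, P. Shenoy. CarbonScaler: Leveraging cloud workload elasticity for optimizing carbon-efficiency. *POMACS* 7(3), 2023.

[11] M. Kuchnik, J. Park, C. Cranor, E. Moore, N. DeBardeleben, G. Amvrosiadis. This is why ML-driven cluster scheduling remains widely impractical. Technical Report CMU-PDL-19-103, 2019.

[12] A. Lechowicz, N. Christianson, B. Sun, N. Bashir, M. Hajiesmaili, A. Wierman, P. Shenoy. Online conversion with switching costs: Robust and learning-augmented algorithms. *SIGMETRICS/Performance*, 2024. arXiv:2310.20598.

[13] A. Lechowicz, N. Christianson, M. Hajiesmaili, A. Wierman, P. Shenoy. Online smoothed demand management. arXiv:2511.18554, 2025.

[14] T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. *ICML*, 2018.

[15] M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. *NeurIPS*, 2018.

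[16] B. Sun, R. Lee, M. Hajiesmaili, A. Wierman, D. H. K. Tsang. Pareto-optimal learning-augmented algorithms for online conversion problems. *NeurIPS*, 2021.

[17] Y. Wang, H. Nourmohammadi Sigaroudi, B. Sun, O. Ardakanian, X. Tan. Knowing when to stop matters: A unified algorithm for online conversion under horizon uncertainty. arXiv:2502.03817, 2025.

## Appendix A: Deferred Proofs

### A.1 Competitive Proofs for NEST

We prove the sufficiency part of Theorem 4.1. The requests in (5) do not depend on $c$, so we regard them as defined for all $t\le T$. Since $N_t(L)=0$, we have $w_t\le c_{\max}$.

The first lemma shows that NEST respects its limits.

**Lemma A.1.** *We have $0\le x_t\le d_t$. Moreover, for every $u\in[0,c_{\max}]$,*
$$\sum_t\big(x_t-n_t(\phi(u))\big)^+\le u .$$

*Proof.* Let $f_t(v)=v+N_t(\phi(v))$. Then $f_t-f_{t-1}=n_t(\phi(\cdot))$ takes values in $[0,d_t]$. Taking minima gives $x_t\in[0,d_t]$.

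Fix $u$ and put
$$P_t=\min_{v\le u}f_t(v),\qquad Q_t=\min_{v\ge u}f_t(v),\qquad B_t=Q_t-w_t=(Q_t-P_t)^+ .$$
Let $\nu_t=n_t(\phi(u))$. Because $n_t(\phi(v))$ is nonincreasing in $v$,
$$P_t\ge P_{t-1}+\nu_t\qquad\text{and}\qquad Q_t\le Q_{t-1}+\nu_t .$$
Hence $B_t\le B_{t-1}$. Also,
$$B_{t-1}-B_t=x_t-(Q_t-Q_{t-1})\ge x_t-\nu_t .$$
Together these give $B_{t-1}-B_t\ge(x_t-\nu_t)^+$. Sum over $t$, using $B_0=u$ and $B_T\ge0$. ∎

The limits bound the cost of every part of the requested work.

**Lemma A.2.** *If $0\le l_t\le y_t\le x_t$ and $\omega=\sum_t(y_t-l_t)$, then*
$$\sum_t\big(g_t(y_t)-g_t(l_t)\big)\le\int_0^\omega\phi(u)\,du .$$

*Proof.* Let $\mu(p)=\sum_t|\{\xi\in[l_t,y_t]:g_t'(\xi)>p\}|$. The left side equals $\int_0^\infty\mu(p)\,dp$.

For $p\ge L$, let $u_p$ be the least $u$ with $\phi(u)\le p$. Each $\xi$ counted in $\mu(p)$ has $g_t'(\xi)>\phi(u_p)$, so it lies in $[n_t(\phi(u_p)),x_t]$. By Lemma A.1,
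$$\mu(p)\le\min\{\omega,u_p\}=\big|\{u\in[0,\omega]:\phi(u)>p\}\big| .$$
For $p<L$, the two outer expressions both equal $\omega$. Integrate over $p$. ∎

**Lemma A.3.** *Let $s(u)=\int_0^u(D-\phi)$. Suppose that a length $c$ and a number $\rho$ satisfy*
$$s(u)\ge c\big(U-\rho\phi(u)\big)\ \text{ for all }u,\qquad\text{and}\qquad s(c)\ge c(U-\rho L).\tag{11}$$
*Then NEST has ratio at most $\rho$ on jobs of length $c$.*

*Proof.* **Case (i): $w_T\ge c$.** The job ends without compulsory execution. Lemma A.2 with $l_t=0$ gives
$$\mathrm{ALG}\le\int_0^c\phi+2\beta c=cU-s(c)\le\rho cL\le\rho\,\mathrm{OPT}.$$

**Case (ii): $w_T<c$.** Here $y_t=x_t$ for all $t$. Let $u$ attain the minimum in (5) at time $T$. Put $p=\phi(u)$ and $N=N_T(p)$, so that $w_T=u+N$.

Then $\sum_t(x_t-n_t(p))=u$. By Lemma A.1, the positive terms of this sum add up to at most $u$. So no term is negative, and $x_t\ge n_t(p)$ for every $t$. In words, NEST has used all the capacity priced below $p$.

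Let $C=\sum_tg_t(n_t(p))$, and note that $C\ge LN$. Lemma A.2 with $l_t=n_t(p)$ gives
$$\mathrm{ALG}\le C+\int_0^u\phi+2\beta(u+N)+U(c-u-N)=C+2\beta N+U(c-N)-s(u).$$

We bound the terms in two groups.

- Since $s(u)\ge0$ and $0<c-N\le c$, the first condition in (11) gives $s(u)\ge(c-N)(U-\rho p)$.
- Since $s(c)\le c(D-L)$, the second condition gives $\rho\ge1+2\beta/L$. Hence $C+2\beta N\le\rho C$.

Therefore $\mathrm{ALG}\le\rho\,\big(C+p(c-N)\big)$.

It remains to bound OPT. By convexity, $g_t(y)\ge g_t(n_t(p))+p\,(y-n_t(p))$ for all $y\in[0,d_t]$. Compulsory work costs $U\ge p$ per unit. Summing these bounds for the optimal schedule gives $\mathrm{OPT}\ge C+p(c-N)$. ∎

*Proof of sufficiency in Theorem 4.1.* Assume (7). We first show that $\Psi(0)<D$. If $\rho\equiv U/L$, then $\Psi\equiv L$. Otherwise (7) gives $F(s)<\infty$ for some $s>0$. The function $\Psi$ is nonincreasing and $(1/c_{\min})$-Lipschitz. If $\Psi(0)\ge D$, then $(D-\Psi(\sigma))^+\le\sigma/c_{\min}$ and $F(s)=\infty$, a contradiction.

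So $F$ is an increasing $C^1$ bijection of $[0,\infty)$. Its inverse $s=F^{-1}$ satisfies $s'=D-\Psi(s)=D-\phi_\rho$, so it is the function $s$ of Lemma A.3.

For every $c$, the definition of $\Psi$ gives $\phi_\rho(u)\ge(U-s(u)/c)/\rho(c)$. This is the first condition in (11), and (7) is the second.

Finally, $s(c_{\max})\ge s(c)\ge c(U-\rho(c)L)$ for all $c$, so $\phi_\rho(c_{\max})=L$. Thus $\phi_\rho$ is a threshold function, and Lemma A.3 applies to every $c$. ∎

### A.2 Lower Bounds

We prove the necessity part of Theorem 4.1 and the last claim of Theorem 4.5. Fix an integer $m\ge1$, and let $h=(D-L)/m$ and $p_i=D-ih$. Note that $p_m=L$.

**Lemma A.4.** *Let $0=v_0\le v_1\le\dots\le v_m$. Let $S$ be continuous, nondecreasing and piecewise linear, with $S(0)=0$. Assume that its slope is at most $D-p_i$ on $(v_{i-1},v_i)$ and is zero beyond $v_m$. Suppose that, for some $\varepsilon\ge0$,*
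$$S(\min\{v_i,c\})\ge c\big(U-\rho(c)p_i\big)-\varepsilon\qquad\text{for all }c\text{ and }1\le i\le m.\tag{12}$$
*Then, for every $c$,*
$$\int_\varepsilon^{c(U-\rho(c)L)}\frac{d\sigma}{(D-\Psi(\sigma))^++h}\le c .$$

*Proof.* Let $v\in(v_{i-1},v_i)$ with $i\ge2$. By (12), $S(v)+\varepsilon\ge c(U-\rho(c)p_{i-1})$ for all $c$. This means that $\Psi(S(v)+\varepsilon)\le p_{i-1}$. Since $D-p_i=D-p_{i-1}+h$,
$$S'(v)\le\big(D-\Psi(S(v)+\varepsilon)\big)^++h .$$
The same inequality holds for $i=1$, where $S'\le h$, and beyond $v_m$.

Divide by the right side, integrate over $[0,c]$, and substitute $\sigma=S(v)+\varepsilon$. This bounds the integral from $\varepsilon$ to $S(c)+\varepsilon$ by $c$. By (12) with $i=m$, we have $S(c)+\varepsilon\ge c(U-\rho(c)L)$. ∎

If (12) can be arranged with $h$ and $\varepsilon$ arbitrarily small, monotone convergence gives (7). We now arrange it.

**The inputs.** Fix a rate constraint $d>0$, an integer $k\ge c_{\max}/d$ and a number $\delta\in(0,1/2)$. The horizon consists of $m$ phases of $kR$ steps each. Each step is *good* independently with probability $\delta$.

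All costs are linear. In the input $I_i$, a good step in a phase $j\le i$ has price $p_j$, and every other step has price $U$. So $I_i$ agrees with $I_m$ during the first $i$ phases.

Let $\mathcal E$ be the event that every phase contains $k$ consecutive good steps. Choose $R$ so large that $\Pr[\neg\mathcal E]\le m(1-\delta^k)^R\le\delta$. On $\mathcal E$, the job can be spread evenly over such a run in phase $i$, so
$$\mathrm{OPT}(I_i,c)\le cp_i+2\beta c/k.\tag{13}$$

Let $G_i$ be the set of good steps in the first $i$ phases, and let $p(t)$ be the price at step $t$. The switching cost of any schedule $y$ is at least $2\beta\sum_{t\in G_i}(y_t-y_{t-1})$. So its cost on $I_i$ is at least
$$cU-\sum_{t\in G_i}\big(D-p(t)\big)y_t-2\beta\sum_{t\in G_i}y_{t-1}.\tag{14}$$

Let $\bar y$ be the work that the algorithm executes on $I_m$ when the length is $c_{\max}$. Put $Z=\sum_{t\in G_m}\bar y_{t-1}$. Whether step $t$ is good is independent of $\bar y_{t-1}$. Hence
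$$\mathbb E[Z]\le\delta c_{\max}.\tag{15}$$

*Proof of necessity in Theorem 4.1.* Let a deterministic algorithm achieve $\rho$. By (15) and Markov's inequality, some outcome in $\mathcal E$ has $Z\le2\delta c_{\max}$. Fix such an outcome.

Let $v_i$ be the total of $\bar y$ over the first $i$ phases. Lay the work of $\bar y$ along $[0,v_m]$ in the order of execution. Define $S$ by $S(0)=0$, with slope $D-p_j$ on work done in good steps of phase $j$ and slope zero elsewhere.

Now run the algorithm on $I_i$ with length $c$. Until the job ends, it sees in the first $i$ phases exactly what it sees on $I_m$ with length $c_{\max}$. Its schedule in those phases is therefore $\bar y$, cut off at total work $c$. By (14),
$$\mathrm{ALG}(I_i,c)\ge cU-S(\min\{v_i,c\})-4\beta\delta c_{\max}.$$
Combining this with (13) and $\rho\le U/L$ gives (12) with
$$\varepsilon=4\beta\delta c_{\max}+\frac{2\beta c_{\max}U}{kL}.$$
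Letting $m,k\to\infty$ and $\delta\to0$ proves (7). ∎

*Proof of the lower bound in Theorem 4.5.* Take $c_{\min}=c_{\max}=c$, and let a randomized algorithm have ratio $\rho<U/L$.

Let $v_i=\mathbb E\sum_{t\in G_i}\bar y_t\le c$, where the expectation is over both the input and the algorithm. Let $S$ have slope $D-p_i$ on $(v_{i-1},v_i)$ and slope zero beyond $v_m$. By (13)–(15),
$$\mathbb E[\mathrm{ALG}(I_i,c)]\ge cU-S(v_i)-2\beta\delta c,\qquad \mathbb E[\mathrm{OPT}(I_i,c)]\le cp_i+2\beta c/k+\delta cU .$$
So (12) again holds with arbitrarily small $\varepsilon$, and (7) follows.

For a single length, (7) says that $U/\rho<D$ and $\rho\ln\frac{D-L}{D-U/\rho}\le1$. Equivalently, $(D-U/\rho)e^{1/\rho}\ge D-L$. The function $(D-Uv)e^v$ is strictly decreasing for $v>0$, so (2) gives $\rho\ge\alpha$. ∎

### A.3 The Optimal Trade-off and Competitive Ratio

*Proof of Theorem 4.3.* For the profile with $\rho(\hat c)=\eta$ and $\rho=r$ elsewhere,
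$$\Psi(\sigma)=\max\Big\{L,\ \frac{U-\sigma/\hat c}{\eta},\ \frac{U-\sigma/c_{\max}}{r}\Big\}.\tag{16}$$
The second entry is at least the third on $[0,s_0)$, and at most the third beyond $s_0$. One of the two is at least $L$ whenever
$$\sigma\le\max\{\hat c(U-\eta L),\ c_{\max}(U-rL)\}.$$
Integrating (6) shows that $F=\hat F$ on this range, which contains both arguments in (9).

Suppose that (7) holds. Its instance $c=\hat c$ is the first condition in (9). Its instance $c=c_{\min}$ implies the second, because $\rho(c_{\min})\le r$ and $F$ is increasing.

Conversely, suppose that (9) holds. The function $F$ is concave with $F(0)=0$, because $\Psi$ is nonincreasing. So $F(c(U-rL))/c$ is nonincreasing in $c$, and the second condition gives (7) for every $c\ne\hat c$. The first condition gives (7) at $\hat c$. Theorem 4.1 completes the proof. ∎

*Proof of Corollary 4.2.* Take $\eta=r$ and $\hat c=c_{\min}$ in Theorem 4.3. Both conditions become $\ell_{c_{\max},r}(c_{\min}(U-rL))\le c_{\min}$, which rearranges to (8). Every achievable ratio is at least $\alpha>U/D$ by Appendix A.2. So the least solution exists and equals $r^*\ge\alpha$.

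Let $r_\infty=(\beta+\sqrt{\beta^2+UL})/L$. It satisfies $r_\infty L=U/r_\infty+2\beta$, and it lies in $(U/D,\,U/L)$ because $L<D$. At $r=r_\infty$, the right side of (8) strictly exceeds $D-U/r=U-rL$, since $e^x-1>x$ for $x>0$. By continuity, $r^*<r_\infty$.

Finally, $\alpha<r_\infty$ gives $\alpha_1>\frac{U}{r_\infty L}+\frac{2\beta}{L}=r_\infty$. ∎

### A.4 Proof of Theorem 4.4

**Lemma A.5.** *Let $\eta\le r\le\infty$ satisfy (10), and cap both at $U/L$. Then*
$$J:=\eta\int_L^{U/\eta}\frac{dp}{D-\max\{p,U/r\}}\le1\qquad\text{and}\qquad \frac U\eta+2\beta\le rL.\tag{17}$$

*Proof.* Put $b=1/\eta$ and $q=1/r$, so that $L/U\le q\le b\le a$. Evaluating the integral shows that $J\le1$ is equivalent to $H(q)\le\Delta(b)$, where
$$H(v)=\frac{Uv-L}{D-Uv}-\ln\frac{D-L}{D-Uv},\qquad \Delta(v)=v-\ln\frac{D-L}{D-Uv}.$$
We have $H(L/U)=0$, and $\Delta(a)=0$ by (2). Differentiating gives
$$H(q)=\int_{L/U}^q\frac{U(Uv-L)}{(D-Uv)^2}\,dv,\qquad \Delta(b)=\int_b^a\frac{2\beta+Uv}{D-Uv}\,dv.\tag{18}$$

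If $q=L/U$, then $H(q)=0\le\Delta(b)$. The second inequality in (17) then reads $U/\eta\le D$, which holds by (3).

Otherwise neither value was capped, so $b^2+q^2\le a^2$. By (3),
$$Ubq+2\beta q\le Ua^2/2+2\beta a\le L .$$
Multiplying by $r$ gives the second inequality in (17).

For $v\le q$, the same display gives $Uv^2+2\beta v\le L$, that is, $Uv-L\le v(D-Uv)$. Let $\chi=U/(D-Ub)$. The first integrand in (18) is then at most $\chi v$, and the second is at least $\chi v$. Hence
$$H(q)\le\chi q^2/2\le\chi(a^2-b^2)/2\le\Delta(b).\qquad∎$$

*Proof of Theorem 4.4.* Cap $\eta$ and $r$ at $U/L$, and let $\kappa=\hat c/c_{\max}$. Using (16) and substituting $\sigma=\hat c(U-\eta p)$ in (6) gives
$$\frac{F(\hat c(U-\eta L))}{\hat c}=\eta\int_L^{U/\eta}\frac{dp}{D-\max\big\{p,\ (U-\kappa(U-\eta p))/r\big\}}.\tag{19}$$
This is at most $J$, so the first condition in (9) holds by Lemma A.5.

Since $\Psi\le U/\eta$, we also have
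$$F\big(c_{\min}(U-rL)\big)\le c_{\min}\,\frac{U-rL}{D-U/\eta}\le c_{\min},$$
where the last step is the second inequality in (17). Theorem 4.3 now gives the guarantee.

For the converse, let $\beta=0$, $b=a/\kappa_1$ and $q=a/\kappa_2$. As $U/L\to\infty$, we have $a\to0$ and $L/U\sim a^2/2$. In particular, $q>L/U$ eventually. By (18),
$$H(q)=(1+o(1))\,\frac{a^2}{2\kappa_2^{2}},\qquad \Delta(b)\le\frac{a^2(1-\kappa_1^{-2})}{2(1-a)} .$$
Since $\kappa_2^{-2}>1-\kappa_1^{-2}$, we get $H(q)>\Delta(b)$ for large $U/L$, and so $J>1$. The right side of (19) tends to $J$ as $\kappa\to0$. Thus the first condition in (9) fails when $c_{\max}/\hat c$ is large. ∎

*The endpoint $\eta=\alpha$.* If the maximum in (19) is replaced by $p$, the right side equals $1$ by (2). So (9) forces $(U-\kappa(U-\alpha p))/r\le p$ throughout $[L,U/\alpha]$. At $p=L$ this gives $r\ge\kappa\alpha+(1-\kappa)U/L$, as claimed in Section 4.

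### A.5 Proof of the Upper Bounds in Theorem 4.5

Cap $\eta$ and $r$ at $U/L$. By (17), the density of $\theta$ has total mass at most $1$, and the atom at $U/r$ has mass at least $\eta(U/r-L)/(D-U/r)$.

Let $M(p)=\min\{c,N_T(p)\}$, which is nondecreasing in $p$. Algorithm 2 runs $M(\theta)$ units before compulsory execution, all at prices below $\theta$. So
$$\mathrm{ALG}\le(\theta+2\beta)M(\theta)+U\big(c-M(\theta)\big)=cU-(D-\theta)M(\theta).\tag{20}$$

In any schedule, every unit has price at least $L$. For $p\le U$, at least $c-M(p)$ units have price at least $p$, where compulsory work counts at price $U$. Therefore
$$\mathrm{OPT}\ge cL+\int_L^U\big(c-M(p)\big)\,dp.\tag{21}$$

**Expected cost.** By the distribution of $\theta$ and the monotonicity of $M$,
$$\mathbb E\big[(D-\theta)M(\theta)\big]\ge\eta\int_{U/r}^{U/\eta}M(p)\,dp+\eta\Big(\frac Ur-L\Big)M\Big(\frac Ur\Big)\ge\eta\int_L^{U/\eta}M(p)\,dp .$$
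Cutting off the integral in (21) at $U/\eta$ gives
$$\eta\,\mathrm{OPT}\ge cU-\eta\int_L^{U/\eta}M(p)\,dp .$$
With (20), these two bounds give $\mathbb E[\mathrm{ALG}]\le\eta\,\mathrm{OPT}$.

**Cost for each draw.** Cutting off the integral in (21) at $\theta$ gives
$$\mathrm{OPT}\ge L\,M(\theta)+\theta\big(c-M(\theta)\big).$$
By (20), the ratio is at most $\max\{(\theta+2\beta)/L,\ U/\theta\}$. Since $U/r\le\theta\le U/\eta$, this is at most $r$ by (17). ∎

### A.6 Proof of Proposition 3.1

Let $c=1$ and $\zeta=\sqrt{\alpha L/(U-L)}\in(0,1)$. Step 1 has price $L$ and $d_1=1-\zeta$. Alternatively, let $g_1$ have slope $L$ up to $1-\zeta$ and slope $U$ after that. Step 2 has price $\phi(1-\zeta)$ and $d_2=1$, where $\phi$ is RORO's threshold.

On $[0,1]$, the function $\phi$ decreases strictly from $U/\alpha$ to $L$. So RORO runs $1-\zeta$ units at step 1 and nothing at step 2. Its cost is $L+\zeta(U-L)$.

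Since $|\phi'|\le(U-L)/\alpha$ on $[0,1]$, the price at step 2 is at most $L+\zeta(U-L)/\alpha$. Finishing the job at step 2 gives
$$\mathrm{OPT}\le L+\zeta^2(U-L)/\alpha=2L .$$
The ratio is therefore at least $\frac12\big(1+\zeta(U/L-1)\big)=\frac12\big(1+\sqrt{\alpha(U/L-1)}\big)$. ∎
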